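# Minimum-Perimeter Domain Decomposition without Wrap-Around: The Exponent 5/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Yackel and Meyer bounded the total perimeter of a load-balanced assignment of grid cells from below by the sum of the smallest possible tile perimeters. They showed that the bound is attained when $N$ processors share an $N\times N$ torus equally. On the ordinary $N\times N$ grid, stripe methods come within $O(N)$ of it. We show that on this grid the gap between the optimum and the bound is $O(N^{5/8}\log N)$, and that it has exact order $N^{5/8}$ for large $N$ of the form $\kappa^2+\kappa-1$. The exponent $5/8$ is therefore best possible. For $W\times H$ grids with equal, sufficiently large loads $A\le\min(W,H)$, the gap is shown to be $O((W+H)A^{-1/4})$, an order attained by an infinite family. As in the original model, the cells of a processor need not be connected.

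## 1 Introduction

When a computation on a grid is shared among processors, data must cross every edge that separates cells with different owners. One therefore seeks a balanced assignment of cells with least total perimeter. A set of $A$ cells has perimeter at least $2\lceil 2\sqrt A\rceil$ (Harary and Harborth [4]; Yackel and Meyer [7, Theorem 4]), and summing over the processors gives the lower bound of [7, Corollary 5]. The main tiling theorem of that paper, Theorem 11, shows that the bound is attained by $N$ processors on an $N\times N$ torus (see also Yackel, Meyer and Christou [8]). The rows of such a tiling generally climb, as in figure 1, and so do not fit against a straight boundary.

```
. . . . . . . 6 6 6
. . . . 5 5 5 6 6 .
. 4 4 4 5 5 3 3 3 .
. 4 4 2 2 2 3 3 . .
1 1 1 2 2 . . . . .
1 1 . . . . . . . .
```

Figure 1: Minimum-perimeter tiles of area 5

Without wrap-around, the best general guarantees we know come from the stripe decompositions of Christou and Meyer [2, 3] (see also Martin [6]). When the load $A$ is at most the shorter side of the grid, their relative error is $O(A^{-1/2})$. This allows a constant excess for every processor, and a gap of $O(N)$ in the $N\times N$ problem.

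We reduce this gap to $O(N^{5/8}\log N)$, so that all but a vanishing fraction of the processors receive minimum-perimeter tiles. We also raise the lower bound of [7] by $\Omega(N^{5/8})$ for large $N=\kappa^2+\kappa-1$. Thus the worst-case exponent is exactly $5/8$. For rectangles whose sides are at least the (large, common) load, we find the worst-case order up to a constant factor. Boundary corrections have recently been studied for spectral partitions by Cen [1]; the ones found here come from the integrality of the grid.

### 1.1 Overview

Notation is fixed in §2, and the lower bounds are proved in §3. In §4 we construct large patches of nearly optimal tiles, which are joined in §5 to give the upper bounds. Open questions appear in §6.

## 2 Problem Statement

A *configuration* $C$ is a finite set of unit cells, and $p(C)$ denotes half its perimeter. Given a load $A$, put $k=\frac12\lceil2\sqrt A\rceil$, so that
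$$k^2-k<A\le k^2 .$$
The *excess* of a configuration of $A$ cells is the integer $e(C)=p(C)-2k\ge0$. We call $C$ *optimal* if $e(C)=0$.

Suppose that $A$ divides $WH$. An *assignment* is a partition of the $W\times H$ grid (width $W$, height $H$) into *parts* of $A$ cells. The least total perimeter exceeds the Yackel–Meyer bound by
$$G(W,H,A)=2\min\sum_C e(C),$$
where the minimum is over assignments and the sum is over parts. We write $G(N)=G(N,N,N)$.

We use two further facts from [7, Lemmas 2 and 9].

- If $C$ is *slice-convex*, meaning that it meets each row and column in an interval, then $p(C)$ is the number of rows and columns it meets.
- The only optimal configuration of area $\kappa^2$ is the square. Up to symmetry, the only one of area $\kappa^2+\kappa-1$ is a $\kappa\times(\kappa+1)$ rectangle without one corner cell.

Throughout, $A$ exceeds a sufficiently large absolute constant. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

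## 3 Lower Bounds

### 3.1 Relation of Excess and Run Length

A *vertical run* of $C$ is a maximal set of consecutive cells of $C$ in one column. Horizontal runs are defined likewise, and $p(C)$ is the total number of runs.

**Lemma 1** *If a part has excess $e\ge1$, then the lengths $\ell$ of its vertical runs satisfy $\sum|\ell-k|=O(k^{3/2}e)$.*

**Proof:** Let there be $r$ horizontal and $c$ vertical runs, so $r+c=2k+e$. If $e>k$, the sum is at most $A+ck=O(ke)$.

Suppose $e\le k$. Every vertical run has $\ell\le r$, so $rc\ge A$. Also
$$(r-c)^2+4(rc-A)=(2k+e)^2-4A\le9ke .$$
Hence $rc-A\le3ke$ and $|r-k|\le2\sqrt{ke}$. The sum is at most $(rc-A)+c|r-k|=O(k^{3/2}e)$. ∎

**Theorem 2** *Let $A=k^2$ with $k$ large and even, let $W$ be a multiple of $2k$, and let $H$ be an odd multiple of $k/2$. Then $G(W,H,A)=\Omega(WA^{-1/4})$.*

**Proof:** The runs in any column have total length $H$, so they contribute at least $k/2$ to $\sum|\ell-k|$. Optimal parts are squares and contribute nothing. Summing over the $W$ columns and applying lemma 1 gives the result. ∎

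### 3.2 Drift of Optimal Tiles

For the rest of §3 let $A=\kappa^2+\kappa-1$, so $k=\kappa+\frac12$. An optimal part is a *box* with sides $\kappa$ and $\kappa+1$, less one corner cell, its *notch*. We show that rows of such parts must climb or descend steadily.

Call a rectangle in the domain *clean* if it meets only optimal parts. In this subsection we consider parts that lie in a clean rectangle, at distance at least $100\kappa$ from its boundary. A cell common to two boxes is the notch of at least one of them. Therefore:

(∗) Two boxes share at most two cells, and these lie in the two outermost rows and columns at a corner of each.

**Lemma 3** *Suppose that the right side of a box $B$ and the left side of a box $B'$ lie on one line, and that the top of $B'$ is higher than that of $B$ by $d$, where $0\le d\le2\kappa/3$. Then $d<20$. The same holds after any rotation or reflection of the grid.*

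**Proof:** Assume first only that $3\le d\le\kappa-3$. Take the cell just above the upper right cell of $B$, and let $B''$ be the box of the part containing it. By (∗) applied to $B'$, the box $B''$ does not cross the line. By (∗) applied to $B$, it stands exactly on top of $B$. The pair $B',B''$ is now in the mirror-image position, with $d$ replaced by $\kappa-d$ or $\kappa+1-d$. Thus $\min(d,\kappa-d)$ has decreased by at most one.

If $20\le d\le2\kappa/3$, this step can be performed ten times. We obtain five boxes standing one on another with their right sides aligned. One of the middle three is no wider than either of its neighbors: take one of width $\kappa$ if possible, and the central one otherwise. Its notch belongs to another part. By (∗), the box of that part extends at least $\kappa-2$ cells above or below the notch. These cells lie in a neighboring box of the five, contradicting (∗). ∎

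For a part $T$, let $R(T)$ be the part containing the cell just to the right of its middle row. Let $U(T)$ be the part containing the cell just above its middle column. By (∗) their boxes abut the box of $T$, and by lemma 3 they are offset from it by at most 20. The boxes of $RU(T)$ and $UR(T)$ therefore agree to within $O(1)$, so (∗) gives $RU(T)=UR(T)$.

Put $T_{m,n}=R^mU^n(T)$. Write the lower left corner of its box, relative to that of $T$, as $(km+u_{m,n},\,kn+v_{m,n})$, and set
$$a_{m,n}=u_{m,n}-u_{m,n-1},\qquad b_{m,n}=v_{m,n}-v_{m-1,n}.$$
With $D_1,D_2$ denoting forward differences in $m,n$, we have
$$D_1u=-D_2v=\pm\tfrac12,\qquad |a_{m,n}|,\ |b_{m,n}|\le20. \tag{1}$$

Take the lower left corner of the box of $T_{m,n}$ as origin, and abbreviate $a=a_{m,n}$, $b=b_{m,n}$. The four boxes meeting there coincide locally with the quadrants
$$\{x\ge0,\,y\ge0\},\quad\{x\le0,\,y\ge-b\},\quad\{x\ge-a,\,y\le0\},\quad\{x\le-a,\,y\le-b\}.$$
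By (∗) there is no room for a fifth box. If $ab<0$, the quadrants leave a hole. Hence $ab\ge0$, and exactly $ab$ cells are covered twice. Each of these is the notch of exactly one part, and every notch arises in this way. Since each part has one notch,
$$\sum a_{m,n}b_{m,n}=r^2+O(r)\quad\text{over every } r\times r \text{ square of indices.} \tag{2}$$

The next proof uses two classical devices: the divergence form of the Jacobian, and characteristic coordinates for the hyperbolic Monge–Ampère equation.

**Lemma 4** *There is an absolute integer $L\ge1$ such that, for every array $T_{m,n}$ $(0\le m,n\le2L)$ as above, the sequence $v_{0,0},v_{L,0},v_{2L,0}$ is strictly monotone.*

**Proof:** Otherwise choose a counterexample for each $L$, and regard $u_{m,n}/L$ and $v_{m,n}/L$ as functions of $(x,y)=(m/L,n/L)$. By (1), a subsequence converges uniformly to Lipschitz functions $u,v$ on $[0,2]^2$. The bounded differences converge weak-∗ to the partial derivatives. Thus, almost everywhere,
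$$u_x+v_y=0,\qquad|u_x|\le\tfrac12,\qquad|u_y|\le20.$$
Direct expansion gives
$$D_1\big[u_{m,n}(v_{m-1,n+1}-v_{m-1,n})\big]-D_2\big[u_{m,n-1}b_{m,n}\big]=D_1u\,D_2v-a_{m,n}b_{m,n}.$$
By (1) and (2), the right side tends weakly to $-5/4$. The left side tends in distributions to $(uv_y)_x-(uv_x)_y$, which equals $u_xv_y-u_yv_x$ for Lipschitz functions. Hence
$$u_yv_x=\tfrac54-u_x^2\ge1,\qquad\text{and so}\quad|v_x|\ge\tfrac1{20}. \tag{3}$$

It remains to control the sign of $v_x$. Put $\lambda=\sqrt5/2$, $\xi=u+\lambda x$ and $\eta=v-\lambda y$. By (3), the pairs $(u-\lambda x,\eta)$ and $(\xi,v+\lambda y)$ have zero Jacobian. Since $\eta_y\le\frac12-\lambda<0$, the coordinates $(x,\eta)$ are locally bi-Lipschitz, and in them $u-\lambda x$ has zero $x$-derivative. The same reasoning applies to the second pair, since $\xi_x\ge\lambda-\frac12>0$. Near any interior point we therefore have
$$u-\lambda x=f(\eta),\qquad v+\lambda y=g(\xi)$$
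with $f,g$ Lipschitz.

It follows that $2\lambda x=\xi-f(\eta)$ and $2\lambda y=g(\xi)-\eta$. So $(x,y)\mapsto(\xi,\eta)$ is locally bi-Lipschitz, and its image is open by invariance of domain. Now $u_y=f'(\eta)\eta_y$ and $v_x=g'(\xi)\xi_x$. By (3), $f'(\eta)g'(\xi)<0$ almost everywhere on a small rectangle in the $(\xi,\eta)$-plane. By Fubini's theorem $g'$ has only one sign there.

The sign of $v_x$ is thus locally constant, hence constant. By (3) and continuity, $v(x,0)$ is strictly monotone. This contradicts the choice of the counterexamples. ∎

### 3.3 Lower Bound on $G(N)$

We now play the drift against the height of the domain, which confines horizontal tile borders to a few levels.

**Theorem 5** *For $N=\kappa^2+\kappa-1$ with $\kappa$ sufficiently large, $G(N)=\Omega(N^{5/8})$.*

**Proof:** Consider an assignment with total excess $E$. For a column $x$, let $\theta(x)$ be the sum, over all runs in that column, of the distance from the run length to $\{\kappa,\kappa+1\}$. An optimal part contributes at most 1 in all, so lemma 1 gives
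$$\sum_x\theta(x)\le N+O(\kappa^{3/2}E). \tag{4}$$

Let $Z=\kappa\mathbb Z\cup(\kappa+1)\mathbb Z$, and measure heights from the bottom of the domain. We claim that *if $\theta=\theta(x)<\kappa/4$, then both ends of every run in column $x$ are within $2\theta+1$ of $Z$.* Round each run length to the nearer of $\kappa$ and $\kappa+1$. If there are $\rho$ runs, of which $r$ are rounded to $\kappa+1$, then
$$|\kappa\rho+r-\kappa(\kappa+1)|\le\theta+1,\qquad0\le r\le\rho.$$
This forces either $\rho=\kappa+1$ and $r\le\theta+1$, or $\rho=\kappa$ and $\kappa-r\le\theta+1$. In both cases all but at most $\theta+1$ of the rounded lengths are equal, which proves the claim.

Let $t=\lfloor\kappa^{3/4}\rfloor$. Discarding remainders, divide the domain into $\Theta(\kappa/t)$ vertical bands of width $(tL+300)\kappa$. Divide each band into $\Theta(\kappa)$ windows of height $(2L+300)\kappa$.

A part of excess $e\ge1$ meets only $O(e)$ windows. Indeed, it has at most $e+1$ components, since translating two components into contact lowers $p$ by at least one. If $e\le\kappa$, each component has diameter $O(\kappa)$ and meets $O(1)$ windows. If $e>\kappa$, every window met by the part contains one of its $O(e)$ border cells. So only $O(E)$ windows fail to be clean.

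If at least half the bands contain no clean window, then $E=\Omega(\kappa^2/t)=\Omega(\kappa^{5/4})$, as required.

Otherwise consider a band with a clean window. Start an array $T_{m,n}$, with $0\le m\le tL$ and $0\le n\le2L$, at distance $150\kappa$ from the left and bottom sides of the window. By (1) it stays at least $100\kappa$ from the window's boundary. By lemma 4, the bottoms of $T_{0,0},T_{L,0},\dots,T_{tL,0}$ have strictly monotone integer heights.

These heights lie in an interval of length $20tL=o(\kappa)$, and at most two points of $Z$ are within $t/20$ of this interval. Hence at least $t/2$ of the heights are farther than $t/20$ from $Z$. Each such height is the end of a run in at least $\kappa-1$ columns, and different tiles give different columns. By the claim, all these columns have $\theta\ge t/50$.

The band thus contributes $\Omega(\kappa t^2)$ to the left side of (4). Summing over half the bands gives $\Omega(\kappa^2t)$, so again $E=\Omega(\kappa^{1/2}t)=\Omega(\kappa^{5/4})$. ∎

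## 4 Configurations with Small Excess

We return to general $A$. Among the integer pairs $w\ge h$ with $w+h=2k$ and $wh\ge A$, take the one with least product. Define
$$\sigma=\sigma(A)=wh-A,\qquad j=\frac{w-h}2,\qquad a=\lceil\sqrt\sigma\,\rceil,\qquad b=\frac\sigma a,$$
with $b=0$ if $\sigma=0$. Then $j^2=k^2-wh<k$. Minimality gives $(w+1)(h-1)<A$, that is, $\sigma\le2j$. In particular,
$$1\le b\le a\le\sigma\le2j<2\sqrt k\qquad\text{if }\sigma\ge1 .$$

### 4.1 Cutting Irregular Regions

It is convenient to allow regions whose area is not a multiple of $A$.

**Definition 6** *Partition a configuration $K$ into sets of at most $A$ cells. Charge $e(C)$ for each set $C$ of exactly $A$ cells, and $p(C)$ for each smaller set, called a* scrap. *The least possible total charge is $\operatorname{cost}(K)$.*

Cost is subadditive on disjoint unions. Part (b) of the next lemma is an averaged form of the stripe method of [2, 3, 6].

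**Lemma 7** *(a) $G(W,H,A)$ is at most four times the cost of the domain.*

*(b) Let $K$ lie in a set $I$ of columns and have $g(x)$ cells in column $x$. For every integer $m\ge1$,*
$$\operatorname{cost}(K)\le p(K)-|I|+\sum_{x\in I}\frac{(g(x)-mk)^2}{mA}+O\Big(\frac{|K|}A+m+k\Big).$$
*The same holds for rows.*

**Proof:** List the cells of a configuration column by column, each column from bottom to top. Breaking the list in a column with $g$ cells separates at most $g+1$ adjacent pairs. Each separated pair adds one to the sum of the half-perimeters.

For (a), concatenate the lists of all scraps and break after every $A$ cells. A scrap $C$ is broken at most once, which adds at most $p(C)$. The resulting assignment has total excess at most twice the cost.

For (b), break the list of $K$ into chunks at the positions in one residue class modulo $mA$. By averaging, some class separates at most $\sum g(g+1)/(mA)$ pairs. There are $c\le|K|/(mA)+2$ chunks, and the numbers of columns they meet sum to at most $|I|+c$.

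Now list each chunk by rows and break it after every $A$ cells. Each chunk is broken at most $m-1$ times, so at most $(m-1)(|I|+2c)$ further pairs are separated. The half-perimeters sum to at most
$$p(K)-|I|+\sum_{x\in I}\Big(\frac{g(x)^2}{mA}+m\Big)+O\Big(\frac{|K|}A+m\Big).$$
There are at most two scraps, so the charge is smaller than this sum by at least $2k(|K|/A-2)$. Finally, $A\le k^2$ gives
$$\frac{g^2}{mA}+m-\frac{2kg}A\le\frac{(g-mk)^2}{mA}. \qquad∎$$

### 4.2 Sheared Tilings

In the diagonal tiling of [7], all the cells missing from a tile's enclosing rectangle lie in one row. We spread them over about $\sqrt\sigma$ rows and columns, which makes the shear small in both directions.

Let $Y_i=\lceil ib\rceil$ and $\varepsilon_i=aY_i-i\sigma$, so $0\le\varepsilon_i\le a$. For integers $i,r$ and rows $Y_i+rh\le y<Y_i+(r+1)h$, put
$$\gamma_i(y)=\begin{cases}iw+ra+\varepsilon_i&\text{in the last of these rows,}\\ iw+ra&\text{in the others.}\end{cases}$$
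Let $T_{i,r}$ consist of the cells $(x,y)$ in these rows with $\gamma_i(y)\le x<\gamma_{i+1}(y)$.

**Lemma 8** *The sets $T_{i,r}$ are optimal configurations of area $A$, and they partition the plane.*

**Proof:** They partition the plane by construction. The set $T_{i,r}$ is obtained from the $w\times h$ box with lower left corner $(iw+ra,\,Y_i+rh)$ by removing $\varepsilon_i$ cells at the upper left and $a(Y_{i+1}-Y_i)-\varepsilon_{i+1}$ cells at the lower right. These numbers sum to $\sigma$. The set is slice-convex because the $\gamma_i$ are nondecreasing, so its half-perimeter is at most $w+h=2k$. ∎

The tiles with fixed $i$ form a *stack*, and those with fixed $r$ form a *layer*. Consecutive stacks are separated by monotone staircases, and so are consecutive layers. A tile differs from its box only within $O(a)$ of the corners. The lower left corner of the box is within 1 of $(X,Y)=(iw+ra,\,ib+rh)$, and
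$$hX-aY=iA,\qquad wY-bX=rA. \tag{5}$$
In particular,
$$\gamma_i(y)=\frac{iA+ay}{h}+O(a). \tag{6}$$
We call this the tiling of *sign* $+1$. Exchanging $w$ and $h$, while keeping $a$ and $b$, gives the tiling of sign $-1$. Tiles of sign $s$ have height $k-js$.

### 4.3 Panels

We now describe patches whose borders follow prescribed sawtooth curves. Rectangles may have real coordinates, and a cell belongs to a region if its center does. The margin $\mu\ge4$ below is an absolute integer, fixed in the proof of lemma 11.

**Definition 9** *A* panel *is a rectangle $[x_0,x_1]\times[y_0,y_1]$ with side lengths between $k^{5/4}$ and $k^2$. A* profile *on a horizontal side is a function of $x$ that is linear with slope $b/k$ between finitely many* breakpoints, *where it may jump. On a vertical side it is such a function of $y$, with slope $a/k$.*

*Let $v_0,v_1,u_0,u_1$ be profiles on the bottom, top, left and right sides, and let $q\ge1$ and $\sqrt k\le\tau\le2k$. A* $(q,\tau)$-filling *is a set $F$ of cells of the panel with the following properties.*

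(F1) *$\operatorname{cost}(F)=O(ak+q\tau)$ and $p(F)\le(x_1-x_0)+(y_1-y_0)+O(ak+q\tau)$.*

(F2) *$F$ contains all cells of the panel at distance at least $2\mu k$ from its boundary.*

(F3) *In each column $x\in[x_0+2\mu k,\,x_1-2\mu k]$, the numbers of unfilled cells within $2\mu k$ of the bottom and of the top are $\mu k+v_0(x)$ and $\mu k-v_1(x)$, up to an error. The error is $O(\sqrt k)$, except in $O(qk)$ columns where it is $O(\tau)$. The same holds for rows, with $u_0$ and $u_1$.*

**Lemma 10** *In a $W'\times H'$ rectangle with $W',H'\ge k^{5/4}$, let $F$ be the union of the tiles $T_{i,r}$ whose boxes lie at distance at least $\mu k$ from the boundary. Then $F$ has cost zero and satisfies* (F2), *and*
$$p(F)\le W'+H'+O\big(a(W'+H')/k+k\big).$$
*If the rectangle is a panel and $\sigma\ge1$, then $F$ is an $(O(a),k)$-filling for some profiles that have $O(a)$ breakpoints and absolute value at most $k$.*

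**Proof:** The first two assertions are clear. By (5), $F$ meets $n_1\le(hW'+aH')/A+O(1)$ stacks and $n_2\le(wH'+bW')/A+O(1)$ layers. It meets each in consecutive tiles, because both coordinates of a box's corner are monotone in $i$ and in $r$. A tile shares all but $O(a)$ of each side with the next tile in its stack or layer, and the rest with diagonal neighbors. Therefore
$$p(F)\le(w+O(a))\,n_1+(h+O(a))\,n_2 ,$$
and $wh=A+\sigma$ gives the stated bound.

For the bottom profile put $\bar y=y_0+\mu k$ and
$$v_0(x)=\frac wk\Big[\Big(\frac{bx}w-\bar y\Big)\bmod\frac Aw\Big].$$
This has slope $b/k$, values in $[0,k]$, and $O(a)$ breakpoints. The lowest selected tile of a stack along this side has $-1<Y-\bar y<h<A/w+1$. By (5), $Y\equiv bX/w$ modulo $A/w$. So, unless $X$ is within $O(k)$ of a breakpoint,
$$Y-\bar y=(k/w)\,v_0(X)=v_0(X)+O(j).$$
Between breakpoints $v_0$ changes by $O(a)$ over a distance $O(k)$, and (F3) follows. The other sides are treated in the same way, using the first equation of (5) for the vertical ones. ∎

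By choosing the sign of the tiling from place to place, we can turn one profile into another.

**Lemma 11** *Let $\sigma\ge1$, $q\ge1$ and $\sqrt k\le\tau\le2k$, and let $n$ be an integer with $jn\le\tau$. Consider a panel with mid-height $y^*$, side profiles $u_0=u_1=(a/k)(y-y^*)$, and profiles $v_0,v_1$ of absolute value at most $\tau$ with at most $q$ breakpoints in all. Suppose that $s(x)=\pm1$ is constant between breakpoints, and that*
$$(y_1-\mu k+v_1(x))-(y_0+\mu k+v_0(x))=n\,(k-js(x))\quad\text{for all }x, \tag{7}$$
$$\int_{x_0+\mu k}^{x_1-\mu k}(k-js(x))\,dx\in A\mathbb Z . \tag{8}$$
*Then the panel has a $(q,\tau)$-filling. The same holds with the roles of the axes, and of the two slopes, exchanged.*

**Proof:** Define $\xi_i$ by $\xi_0=x_0+\mu k$ and $\int_{\xi_0}^{\xi_i}(k-js)\,dx=iA$. By (8), $\xi_P=x_1-\mu k$ for some $P=O(k)$. The widths $\omega_i=\xi_{i+1}-\xi_i$ are $k+O(j)$. Call $i$ *regular* if $[\xi_i,\xi_{i+1}]$ contains no breakpoint. At most $2q$ indices are irregular.

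For each maximal block of consecutive regular indices, take that many consecutive stacks, $n$ layers high, from the tiling of sign $s$. Translate them by an integer vector so that the first stack, with index $i$, starts within $O(1)$ of height $y_0+\mu k+v_0(\xi_i)$, and its left staircase passes within $O(1)$ of $(\xi_i,y^*)$. Write $\gamma_i$ for the translated staircases.

In the block we have $\omega_i=A/(k-js)$. The slopes $a/(k-js)$ and $a/k$ differ by $O(aj/k^2)$, and $jn\le2k$. So (6) gives
$$\gamma_i(y)=\xi_i+\frac ak(y-y^*)+O(a)\qquad(|y-y^*|\le nk). \tag{9}$$
This range of $y$ includes the whole panel, since (7) forces $n\ge k^{1/4}/2$.

Apart from an overall rounding error, the starting heights rise by $b$ per stack. Meanwhile $v_0(\xi_i)$ rises by $b(1+O(j/k))$ per stack, and by at most $4k$ over the block. Using (7), we conclude that each regular stack runs
$$\text{from}\quad y_0+\mu k+v_0(\xi_i)+O(j)\quad\text{to}\quad y_1-\mu k+v_1(\xi_i)+O(j). \tag{10}$$

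Define every remaining staircase by $\gamma_i(y)=\lfloor\xi_i+(a/k)(y-y^*)\rfloor$. For irregular $i$, list the cells between $\gamma_i$ and $\gamma_{i+1}$ row by row, upward from height $\lfloor y_0+\mu k+v_0(\xi_i)\rfloor$, and cut off $n$ parts of $A$ cells. Each part is slice-convex. By (9) it meets $\omega_i+O(a)$ columns and $A/\omega_i+O(a)$ rows. Its excess is $O(a)$, because
$$\omega_i+A/\omega_i-2k\le(\omega_i-k)^2/\omega_i=O(1).$$
Such an irregular stack has height $nk+O(nj)$.

Let $F$ be the union of all the stacks. Its cost is $O(qna)=O(q\tau)$. Every stack starts within $O(\tau)$ of $y_0+\mu k$ and ends within $O(\tau)$ of $y_1-\mu k$, and (9) gives $\gamma_i=\xi_i+O(\tau)$. None of these constants depends on $\mu$. We may therefore fix $\mu$ so large that $F$ lies in the panel and satisfies (F2). Property (F3) follows from (9) and (10), the exceptional columns being those within $O(k)$ of a breakpoint.

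Finally, the border of $F$ consists of the following pieces.

- The top and bottom of each stack have length $\omega_i+O(a)$ each.
- The exposed pieces of an inner staircase have length $O(a)$ inside a block, and $O(\tau)$ in the $O(q)$ other places.
- The two outer staircases have length at most $y_1-y_0+O(\tau)$ each.

Adding these gives (F1).

We have used only the description of the tiling given after lemma 8, which applies equally to stacks and layers. Using layers proves the last assertion. ∎

Note that the side profiles in lemma 11 have absolute value at most $an\le2jn$.

## 5 Near-Optimal Tilings

### 5.1 Joining Panels

In §§5.1–5.2 we take $W=H=A=N$ and $m=\lceil k^{1/4}\rceil$. Fillings with matching profiles leave a gap of nearly constant width between them, which lemma 7 divides cheaply.

**Lemma 12** *Let $\sigma\ge1$. Let $R$ be a rectangle whose sides are at distance $(m-\mu)k+O(k^{3/4})$ from the corresponding sides of the domain. Suppose that $R$ is divided into $O(m)$ panels such that:*

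- *distinct $x$-coordinates of panel corners differ by at least $k^{5/4}$, and likewise for $y$;*
- *each panel $\Pi$ has a $(q_\Pi,\tau_\Pi)$-filling;*
- *profiles of adjacent panels agree on their common segment;*
- *the profiles on the boundary of $R$ are $O(k^{3/4})$.*

*Then $G(N)=O(k^{5/4}+B)$, where $B=\sum_\Pi(ak+q_\Pi\tau_\Pi)$.*

**Proof:** The fillings cost $O(B)$. Using (F2), divide the unfilled cells into $O(m)$ sets $K$ of three kinds.

1. For each panel corner, take the unfilled cells in the square of side $4\mu k$ centered there.
2. For each segment joining consecutive corners along a panel side, and not on the boundary of $R$, take the unfilled cells within $2\mu k$ of it that lie between the two squares. We call this set a *seam*.
3. Cut the remaining frame into four sides, the top and bottom ones spanning the domain and reaching $2\mu k$ into $R$.

These cuts separate $O(mk)$ pairs of unfilled cells. Apply lemma 7(b) with parameter $1$ to the squares, $2\mu$ to the seams, and $m$ to the sides of the frame. Use columns for horizontal pieces and rows for vertical ones. A square costs at most $p(K)+O(k)$.

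Let $\Lambda$ be the total length of the segments in item 2. The half-perimeters of the panels sum to at most $\Lambda+2N$, and that of the domain is $2N$. By (F1),
$$\sum_Kp(K)\le\Lambda+4N+O(B+mk).$$
For the seams and the frame together, $\sum|I|\ge\Lambda+4N-O(mk)$. So the terms $p(K)-|I|$ contribute $O(B+mk)$.

Across a seam the two profiles cancel, and $g$ differs from $2\mu k$ only by the errors in (F3). The errors of one panel contribute
$$O\big((k^2\cdot k+qk\cdot\tau^2)/A\big)=O(k+q\tau)$$
to the quadratic terms, giving $O(B)$ in all.

In the frame, $g-mk$ is $O(k^{3/4})$ plus such an error. The exceptions are $O(mk)$ slices near panel corners or beyond $R$, where it is $O(k)$. The additional contribution is
$$O\Big(\frac{Nk^{3/2}+mk\cdot k^2}{mA}\Big)=O(k^{5/4}).$$

The terms $O(|K|/A+m+k)$ sum to $O(mk)=O(k^{5/4})$. Lemma 7(a) completes the proof. ∎

### 5.2 Square Domains

When $j$ is small, we use one sign and cancel its shear by many short slips. When $j$ is large, we use both signs to make the teeth of the profiles finer toward the boundary. The second scheme follows the idea of twin branching studied by Kohn and Müller [5].

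**Theorem 13** *For all $N\ge2$,*
$$G(N)=O\big(N^{5/8}+\sqrt{\sigma(N)\,N}\,\log N\big)=O(N^{5/8}\log N).$$

**Proof:** We may assume that $N$ is large. The second estimate follows from $\sigma<2\sqrt k$. If $\sigma=0$, then $N=wh$ and the domain is tiled by $w\times h$ rectangles. So let $\sigma\ge1$.

*Case 1: $j<20$.* Here $a=O(1)$. Choose integers $n_1,\dots,n_m$, as equal as possible, with sum $w-2\mu m-2(m-\mu)$. Then $n_i=\Theta(k^{3/4})$. Form $R$ by placing one above another $m$ panels of width $(h-2m)N/h+2\mu k$ and heights $n_ih+2\mu k$. Both sides of $R$ have length $N-2(m-\mu)k+O(m)$. Center $R$ in the domain.

Take $s\equiv1$, and give every horizontal side the profile $(bx/k)\bmod k^{3/4}$. Conditions (7) and (8) hold, so lemma 11 supplies fillings with $q=O(k^{1/4})$ and $\tau=\Theta(k^{3/4})$. All profiles are $O(k^{3/4})$, and $B=O(mk)$. Lemma 12 gives $G(N)=O(k^{5/4})$.

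*Case 2: $j\ge20$.* Define
$$n_0=\lceil k/(4j)\rceil,\qquad n_{i+1}=\lceil3n_i/4\rceil,\qquad t_i=jn_i .$$
Let $\rho$ be the first index with $t_\rho\le k^{3/4}$. Since $n_i\le(3/4)^in_0+4$, we have $\rho=O(\log k)$. Also $n_i>k^{1/4}$ for $i<\rho$.

We grow $R$ from a central square panel in rounds $i=0,\dots,\rho-1$. Round $i$ attaches three panels of thickness $(n_i+2\mu)k$ to each side, one after another. The top and bottom are treated first, then the left and right, and every new panel spans the whole current side. The total thickness added to a side is at most
$$3k^2/j+O(k\log k)\le N/6.$$
Choose the central square so that the final square $R$ is at distance exactly $(m-\mu)k$ from the sides of the domain. The central square then has side at least $N/2$. Fill it by lemma 10, so that its profiles are bounded by $k\le4t_0$.

We show that if the outer profiles are bounded by $4t$ before round $i$, where $t=t_i$, then they can be bounded by $3t\le4t_{i+1}$ after it.

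Consider the top side. Add $O(ak/t)$ breakpoints so that its profile varies by at most $t$ on each piece. For each of the three new panels, let $v_0$ be the current profile and set $v_1=v_0-ts$. Then (7) holds with $n=n_i$, however $s$ is chosen.

Give the three panels disjoint *tuning intervals* of length $N/(2j)\le N/40$ inside $[x_0+\mu k,\,x_1-\mu k]$. Outside a panel's tuning interval, let $s$ on each piece be the sign of $v_0$ at the piece's midpoint, with $s=1$ if that value is zero. Inside the interval, let $s$ be $+1$ to the left of a movable point and $-1$ to its right. Moving the point across the interval changes the integral in (8) continuously by $N$. So some position satisfies (8). This adds three breakpoints.

Suppose that $|v_0(x)|\le ct$. In the tuning interval, $|v_1(x)|\le(c+1)t$. Outside it we have $s(x)v_0(x)\ge-t$, and hence $|v_1(x)|\le(c-1)t$ provided $c\ge3$. A point lies in at most one tuning interval. Its bounds after the three panels, in units of $t$, are therefore at worst
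$$(5,4,3),\qquad(3,4,3)\qquad\text{or}\qquad(3,2,3).$$
Thus lemma 11 applies with $\tau=5t\le2k$, and the last profile is bounded by $3t$.

On the bottom side $v_1$ is given. We set $v_0=v_1+ts$ and choose the opposite signs. The ends of these six panels extend the left and right sides by profiles bounded by $2t$, so those sides still satisfy the bound $4t$. Treat them in the same way, with the axes exchanged. The ends of the last six panels again have profiles bounded by $2t$, and the round is complete.

Round $i$ adds $O(ak/t_i)$ breakpoints, and the $t_i$ decrease geometrically. So each of its twelve panels has $q=O(ak/t_i)$ and $q\tau=O(ak)$. The central panel also has $q\tau=O(ak)$. Therefore $B=O(ak\log k)$. The final profiles are bounded by $4t_\rho\le4k^{3/4}$, and lemma 12 gives $G(N)=O(k^{5/4}+ak\log k)$. ∎

**Corollary 14** *For sufficiently large $N$ of the form $\kappa^2+\kappa-1$, we have $G(N)=\Theta(N^{5/8})$. Moreover,*
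$$\limsup_{N\to\infty}\frac{\log(1+G(N))}{\log N}=\frac58 .$$

**Proof:** These $N$ have $\sigma=1$. Combine theorems 5 and 13. ∎

### 5.3 Rectangular Domains

For general rectangles, one sheared tiling inside a thicker frame already gives the correct worst-case order.

**Theorem 15** *If $A$ is sufficiently large, $A$ divides $WH$, and $\min(W,H)\ge A$, then*
$$G(W,H,A)=O\big((W+H)A^{-1/4}\big).$$
*This order is attained by the instances of theorem 2 with $W\ge H\ge A$.*

**Proof:** Let $m=\lceil\sqrt k\rceil$. Remove a border of width $mk$ from the domain, and take the set $F$ of lemma 10 in what remains. Cut the unfilled cells into four sides as in lemma 12, and apply lemma 7(b) to each with parameter $m$.

Every slice across a side has $g=mk+O(k)$, so the quadratic terms sum to $O((W+H)/m)$. By lemma 10,
$$\sum\big(p(K)-|I|\big)=O\big(a(W+H)/k+mk\big).$$
The remaining terms are $O(m(W+H)/k+k)$. Since $W+H\ge A$, each of these quantities is $O((W+H)/\sqrt k)$. Now apply lemma 7(a). The last assertion follows from theorem 2. ∎

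## 6 Conclusions and Future Work

For $N$ processors sharing an $N\times N$ grid equally, the loss of wrap-around costs $N^{5/8+o(1)}$ units of perimeter in the worst case. For rectangles with large equal loads $A\le\min(W,H)$, the worst-case gap has order $(W+H)A^{-1/4}$.

We have not determined whether the logarithm in theorem 13 can be removed. It matters only when $\sigma(N)$ exceeds about $N^{1/4}/\log^2N$. The order of $G(N)$ for typical $N$ is also open. Our constructions may give some processors disconnected sets of cells, and their constants are large, so we make no claim about grids of practical size. A connected version with small constants would be of interest.
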